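# Compact Nonconvex Formulations of Polynomials and Border Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many nonlinear terms are needed to write a polynomial as the optimal value of a nonconvex program. Optimal values are infima, which need not be attained, and real coefficients are unrestricted. For families of polynomially bounded degree, we prove that bilinear programs of polynomial size exist if and only if the border complexity is polynomially bounded. The class does not grow if we allow exponential terms together with any number of linear constraints and bounded integer variables. Nor does it grow if we instead allow a bounded number of quantifier alternations over polynomial conditions. In particular, the permanent has a compact formulation of one of these kinds exactly when the border form of Valiant's conjecture fails.

**Keywords:** bilinear, reformulation, MINLP, multilevel programming, reduction constraint, border complexity.

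## 1 Introduction

We study parametric programs

$$
\left.\begin{array}{rll}
v(x)=\inf_w & c^Tw\\
& (x,w)\in P\\
& w_l=w_iw_j & \forall (i,j,l)\in\mathcal B\\
& w_l=\varphi(w_i) & \forall(\varphi,i,l)\in\mathcal U,
\end{array}\right\}\tag{1}
$$

where $x\in\mathbb R^n$, $w\in\mathbb R^N$, $P$ is a finite union of closed polyhedra, and each $\varphi$ is a real univariate polynomial or the exponential function. We put $\inf\emptyset=+\infty$. The set $P$ accounts for linear constraints and bounded integer variables, and the program has $r=|\mathcal B|+|\mathcal U|$ *nonlinear terms*. Quotients, logarithms and real powers of positive variables each take a constant number of such terms, so (1) is essentially the standard form used in spatial Branch-and-Bound [SP99].

Liberti [Lib02] observed that $r$ depends on how a problem is written, since linear *reduction constraints* can replace some bilinear terms. He asked for optimal reformulation procedures and for an extension to polynomial problems. Later work treats sparse problems [LP06], polynomial problems [SDL12, CHL+12] and smallest recursive linearizations [RCBN22]. Each of these papers works within a prescribed scheme. The question behind them is how few nonlinear terms remain when *every* formulation is allowed.

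For polynomials, we answer this question up to a polynomial. The answer is the border complexity $\underline L(f)$, the number of multiplications needed to compute polynomials arbitrarily close to $f$. Let $f$ have degree $d$ in $n$ variables.

- If $v=f$ on a nonempty open set, then $\underline L(f)\le 2rd^3$, however large $N$ and the description of $P$ are (theorem 3.4).
- If the graph of $f$ over such a set is defined by a first-order formula over the real field, of size $s$ and with $k$ quantifier blocks, then $\underline L(f)\le d^6(Cs)^{k+1}$ for an absolute constant $C$ (theorem 4.6). This covers polynomial programs with a fixed number of levels.
- Conversely, if $\underline L(f)\le s$, then $f$ is the optimal value of a bilinear program of size $O(s^2(n+s)^2)$, whose infimum need not be attained. A program of size polynomial in $n+s$ can be written down from the values of $f$ at random points (theorem 5.2).

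For families of polynomially bounded degree these bounds give an exact characterization (theorem 6.1).

The closest earlier result is due to Bürgisser [Bür04], who extended Kaltofen's factor theorem [Kal89] by a perturbation argument. He showed that a polynomial of low degree has small border complexity if its graph can be *decided* quickly by a deterministic or randomized algebraic computation. The deterministic statement corresponds to $k=0$ above. A formulation has auxiliary variables which are quantified rather than computed, and their values may be non-unique, degenerate or unbounded. To our knowledge, neither the bound for arbitrary $k$ nor the converse was known. As a consequence, the border form of Valiant's conjecture separates the real polynomial hierarchy from parallel polynomial time. For a recent transfer in the opposite direction, from decision problems to the permanent, see [Bür26].

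Several of our tools are borrowed. Computing a power series by homogeneous parts goes back to [Str73], and combining this with perturbation to [Bür04]. The optimality condition in lemma 4.3 is of the type introduced in [Cla75]. Growth bounds were used to make real quantifiers bounded in [SŠ24]. Lemma 5.1 is a version of the robust hitting sets of [FS18], which refine [HS80].

The proofs rely on the following standard facts.

1. Call a set or function *definable* if it is first-order definable in the real field with exponentiation and real constants. This structure is o-minimal [Wil96]. Hence, for each $j$, finitely many definable sets and functions admit a cylindrical cell decomposition with the functions $C^j$ on each cell. Elements of a definable family of nonempty sets can be chosen definably. A definable set with empty interior is nowhere dense and has measure zero [vdD98]. The same statements hold for semialgebraic sets [BCR98].
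2. The critical values of a smooth map have measure zero (Sard). In particular, a polynomial has finitely many critical values on a product of spheres.
3. Fix the number of quantifier blocks. Consider a formula over the real field with $\nu$ variables and integer coefficients, in which the number of polynomials, their degrees and their coefficient lengths are at most $2^\nu$. It has a quantifier-free equivalent in which these three quantities are at most $2^{\nu^{O(1)}}$ [BPR06, chapter 14].

## 2 Problem Reformulation

**2.1 Definition**
*Program (1)* **models** *$f$ on $X\subseteq\mathbb R^n$ if $v=f$ on $X$. It is a* **bilinear program** *if $\mathcal U=\emptyset$ and $P$ is a single polyhedron. Its* **size** *is then its number of variables and constraints.*

An exact reformulation of the constraint $y=f(x)$ models $f$, since we may take $y$ as the objective. Conversely, replacing an objective $f$ by a model preserves the optimal value, and $\varepsilon$-optimal solutions project to $\varepsilon$-optimal solutions.

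A *computation* is a sequence of *gates*. Each gate either multiplies two arguments or applies a univariate analytic function to one. Arguments and outputs are affine combinations of the inputs and of earlier gate values, and these combinations are free of charge. If a function takes $\sigma$ gates, then the function and its gradient together take at most $3\sigma$, by reverse differentiation [BS83].

**2.2 Definition**
*The* **border complexity** *$\underline L(f)$ is the least $s$ such that $f$ is a coefficientwise limit of complex polynomials, each computable with $s$ multiplication gates and no other gates. The class $\overline{\mathrm{VP}}$ consists of the families whose number of variables, degree and border complexity are polynomially bounded.*

Charging for affine operations would give the same class [Bür04, BLMW11]. The set $\{\underline L\le s\}$ is the closure of the image of a complex polynomial map, so it is closed in both the Euclidean and the Zariski topology. Affine substitutions do not increase $\underline L$. Moreover, $\underline L(f+g)\le\underline L(f)+\underline L(g)$, and a product costs at most one more.

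**2.3 Definition**
*A* **formula of size $s$ with $k$ blocks** *is an expression*
$$Q_1z^1\cdots Q_kz^k\ \psi(x,z^1,\dots,z^k),\qquad Q_i\in\{\exists,\forall\},$$
*with at most $s$ real variables in total. Here $\psi$ is any finite Boolean combination of conditions $p\le0$ or $p<0$, and each $p$ is computable over $\mathbb R$ with at most $s$ multiplication gates.*

Notice that the number of conditions is not bounded. Requiring a vector to be optimal for a lower-level problem adds one block and at most doubles the number of variables. Thus the graph of the optimal value of a polynomial program with a fixed number of levels has a formula of polynomial size with a fixed number of blocks.

## 3 Lower Bound on the Number of Nonlinear Terms

Fix $d\ge1$. We write $J_xg$ for the Taylor polynomial of degree $d$ of $g$ at $x$, regarded as a polynomial in the displacement from $x$.

**3.1 Definition**
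*A definable function $g$ with values in $[-\infty,+\infty]$ is* **$t$-simple** *if $\underline L(J_xg)\le t$ at every point $x$ near which $g$ is finite and $C^d$.*

By closedness, it is enough to find one point satisfying the bound in every ball on which $g$ is finite and $C^d$. We begin with nonsingular systems of equations.

**3.2 Lemma**
*Let $E:\mathbb R^n\times\mathbb R^q\to\mathbb R^q$ and $\Gamma:\mathbb R^n\times\mathbb R^q\to\mathbb R$ be computed together with $\sigma$ gates. Suppose that $E(x_0,z_0)=0$ and that $\partial E/\partial z$ is nonsingular there. Let $z(x)$ be the implicit solution and $g(x)=\Gamma(x,z(x))$. Then $\underline L(J_{x_0}g)\le\sigma d^3/2$, independently of $q$.*

*Proof.* Add the gate values as unknowns, together with their defining equations. These equations have a unit triangular Jacobian in the new unknowns, and its Schur complement is $\partial E/\partial z$. Hence the enlarged system is nonsingular.

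Let $X=x-x_0$, and let $W$ be the displacement of all the unknowns. The equations are linear in $(X,W)$, apart from one remainder $N_i$ for each gate. This remainder is $U_iV_i$ or $\psi_i(U_i)$, where $U_i,V_i$ are linear forms in $(X,W)$ and $\psi_i$ is a power series of order at least two. Solving the linear part gives
$$W=\Lambda X+\sum_{i=1}^\sigma b_iN_i\tag{2}$$
with a constant matrix $\Lambda$ and constant vectors $b_i$.

We compute homogeneous parts in $X$ in order of increasing degree. The part of degree $j$ of $N_i$ involves only parts of $W$ of degree less than $j$. For $U_iV_i$ it takes $j-1$ multiplications. For $\psi_i(U_i)$ we compute the parts of degree $j$ of $U_i^2,\dots,U_i^j$, each with at most $j-1$ multiplications. Equation (2) then gives the part of degree $j$ of $W$ at no cost.

The total is at most $\sigma\sum_{j\le d}(j-1)^2\le\sigma d^3/2$. Since $g$ is affine in $(X,W)$, the claim follows. □

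The next lemma lets us perturb a program. Pointwise convergence does not normally control derivatives, but in a definable family it does so at almost all points.

**3.3 Lemma**
*Let $g(x,\tau)$ be definable, with $g(\cdot,\tau)$ $t$-simple for each $\tau>1$. If $g(x,\tau)\to f(x)\in[-\infty,+\infty]$ for every $x$ as $\tau\to\infty$, then $f$ is $t$-simple.*

*Proof.* Let $B$ be a ball on which $f$ is finite and $C^d$. We are free to replace $B$ by a smaller ball.

In any cell decomposition of $B\times(1,\infty)$, the top cell over an open cell contains a set $B'\times(\tau_0,\infty)$, where $B'$ is a ball. Applying this twice, we may assume that $g$ is finite and $C^{d+1}$ on $B\times(\tau_0,\infty)$, and that each $\partial_\tau\partial_x^\alpha g$ with $|\alpha|\le d$ has constant sign there.

The monotone limits $h_\alpha=\lim_\tau\partial_x^\alpha g$ are definable. After shrinking $B$, each is either finite and continuous, or identically $+\infty$, or identically $-\infty$. By Dini's theorem the convergence or divergence is locally uniform.

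We have $h_0=f$. Suppose that $h_\alpha=\partial^\alpha f$ and $|\alpha|<d$. Integrating $\partial_i\partial_x^\alpha g$ along short coordinate segments shows that its limit is finite and equals $\partial_i\partial^\alpha f$. By induction, $J_xg(\cdot,\tau)\to J_xf$ on $B$, so $\underline L(J_xf)\le t$. □

**3.4 Theorem**
*The optimal value of a program (1) with $r$ nonlinear terms is $2rd^3$-simple. If the program models a polynomial $f$ of degree at most $d$ on a nonempty open set, then $\underline L(f)\le2rd^3$.*

*Proof.* Let $e_1,\dots,e_r$ be the residuals $w_l-w_iw_j$ and $w_l-\varphi(w_i)$. Fix $R,T>1$ and set
$$\Psi(w)=c^Tw+T\sum_{i=1}^r e_i(w)^2,$$
$$v_{R,T}(x,\xi)=\min\{\Psi(w)-\xi^Tw\mid (x,w)\in P,\ \|w\|_\infty\le R\}.$$

The function $\Psi$ and its gradient take $4r$ gates. A bilinear residual $e$ needs $w_iw_j$, $e^2$, $ew_i$ and $ew_j$. A univariate one needs $\varphi(w_i)$, $\varphi'(w_i)$, $e^2$ and $e\varphi'(w_i)$.

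Consider the faces of the polyhedra composing $P\cap\{\|w\|_\infty\le R\}$. For each face whose affine hull projects onto $\mathbb R^n$, parametrize that hull as $w=a+Lx+Mz$ with $M$ injective. Call $(x,\xi)$ *bad* if, for one of these finitely many faces, $M^T\xi$ is a critical value of
$$z\mapsto M^T\nabla\Psi(a+Lx+Mz).$$
Since $M^T$ is onto, for each $x$ the bad $\xi$ have measure zero. By Fubini's theorem, the definable set
$$\Xi=\{\xi\mid\text{the set of }x\text{ with }(x,\xi)\text{ bad has empty interior}\}$$
is dense.

Fix $\xi\in\Xi$ and a ball $B$ on which $v_{R,T}(\cdot,\xi)$ is finite, and choose a minimizer $w(x)$ definably. After shrinking $B$, we may assume that $w(x)$ is continuous, that no $(x,\xi)$ is bad, and that $(x,w(x))$ stays in the relative interior of one face. The affine hull of this face projects onto $\mathbb R^n$. The corresponding $z(x)$ is an unconstrained local minimizer, so it solves
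$$M^T\nabla\Psi(a+Lx+Mz)-M^T\xi=0.$$
This system is nonsingular because $(x,\xi)$ is not bad. By lemma 3.2 with $\sigma=4r$, the function $v_{R,T}(\cdot,\xi)$ is $2rd^3$-simple.

It remains to apply lemma 3.3 three times.

1. Choose $\xi(\tau)\in\Xi$ definably with $\|\xi(\tau)\|\le1/\tau$. Since $w$ is bounded, $v_{R,T}(x,\xi(\tau))\to v_{R,T}(x,0)$.
2. As $T\to\infty$, compactness gives $v_{R,T}(x,0)\to v_R(x)$, the value of (1) with the added bound $\|w\|_\infty\le R$.
3. As $R\to\infty$, we have $v_R(x)\to v(x)$.

Hence $v$ is $2rd^3$-simple. If $v=f$ near $x$, then $J_xv$ is a translate of $f$. □

## 4 Multilevel Problems

The preceding argument cannot simply be repeated level by level. An inner optimal value has kinks, and an outer optimum may sit on a kink even after perturbation. We therefore merge all the levels into the critical point equations of a single polynomial. In this section all functions are semialgebraic and all univariate gates are polynomials.

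### 4.1 Critical Descriptions

**4.1 Definition**
*Let $G:\mathbb R^n\to\mathbb R$ be continuous and semialgebraic. A* **critical description of size $\sigma$** *of $G$ consists of a product $W\subseteq\mathbb R^q$ of unit spheres, with $q\le\sigma$, and finitely many polynomials $\Phi_l(x,w)$, each computable with $\sigma$ gates. We require that, for every $x$, $G(x)$ is a critical value of some $\Phi_l(x,\cdot)|_W$.*

The number of polynomials is unrestricted. The empty product is allowed, in which case $W$ is a point and this point is critical.

Passing from $G$ to $-G$ or to $\max(0,G)$ preserves the size. Substituting a polynomial map for $x$, adding a polynomial in $x$, or multiplying by one increases the size only by the number of gates involved.

**4.2 Lemma**
*A function with a critical description of size $\sigma$ is $10\sigma d^3$-simple.*

*Proof.* For each $x$ there are finitely many critical values. By cell decomposition, every ball contains a ball $B$ with the following property: for one index $l$ and constants $a<b$, the number $G(x)$ is the only critical value of $\Phi_l(x,\cdot)|_W$ in $[a,b]$, for all $x\in B$.

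Write $w^j$ for the coordinates of the $j$-th sphere. On $B$ we have
$$G(x)=\min_{w,\lambda}\{\Phi_l\mid a\le\Phi_l\le b,\ \forall j\ (\|w^j\|^2=1\wedge\nabla_{w^j}\Phi_l=\lambda_jw^j)\}.$$
After naming the gate arguments by new variables, this is a program (1) with at most $3\sigma+2q\le5\sigma$ nonlinear terms. Theorem 3.4 applies. □

**4.3 Lemma**
*Let $G(x,z)$, with $z\in\mathbb R^p$ and $p\ge1$, have a critical description of size $\sigma$. Then $\min_{\|z\|\le1}G$ and $\max_{\|z\|\le1}G$ have critical descriptions of size $(p+1)(\sigma+2)$.*

*Proof.* Both functions are continuous and semialgebraic, and it suffices to treat the minimum. By adding a coordinate on which $G$ does not depend, we may minimize over the sphere $S^p\subset\mathbb R^{p+1}$.

For $u=(x,z)$ let
$$D(u)=\{\nabla_u\Phi_l(u,w)\mid w\text{ is critical for }\Phi_l(u,\cdot)|_W,\ \Phi_l(u,w)=G(u)\},$$
where $l$ ranges over all indices. The sets $D(u)$ are nonempty. Since $W$ is compact and $G$ is continuous, $D$ is locally bounded and has closed graph.

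Choose a pair $(l,w(u))$ as in the definition of $D(u)$, semialgebraically in $u$. On a dense open semialgebraic set $\Omega$, the index is locally constant and $w(u)$ is $C^1$. The chain rule then gives $\nabla G(u)\in D(u)$ on $\Omega$.

Now fix any $x$ and a minimizer $z^*\in S^p$. We claim that some convex combination of vectors in $D(x,z^*)$ has its $z$-component normal to $S^p$ at $z^*$.

Suppose not. By separation there are a tangent vector $a$ and a number $\delta>0$ such that $\langle\zeta,(0,a)\rangle\le-2\delta$ for all $\zeta\in D(x,z^*)$. Let $\gamma(\tau)=(z^*+\tau a)/\|z^*+\tau a\|$. By the properties of $D$, there is $\tau_0>0$ such that, for every sufficiently small vector $b$,
$$\langle\zeta,(0,\gamma'(\tau))\rangle\le-\delta\qquad\forall\tau\in[0,\tau_0],\ \forall\zeta\in D\big((x,\gamma(\tau))+b\big).$$
For almost every $b$, the set of $\tau$ with $(x,\gamma(\tau))+b\notin\Omega$ has measure zero by Fubini's theorem. Being semialgebraic, this set is finite. Along such a translated curve, $G$ therefore decreases by at least $\delta\tau_0$. Letting $b\to0$ gives $G(x,\gamma(\tau_0))<G(x,z^*)$, a contradiction. This proves the claim.

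The tangent space has dimension $p$, so by Carathéodory's theorem $p+1$ vectors suffice in the combination. Let them come from pairs $(l_i,w_i^*)$ for $0\le i\le p$, with weights $(\mu_i^*)^2$, where $\mu^*\in S^p$. On $S^p\times S^p\times W^{p+1}$ consider
$$\Phi'(x;z,\mu,w_0,\dots,w_p)=\sum_{i=0}^p\mu_i^2\,\Phi_{l_i}(x,z,w_i).\tag{3}$$
The starred point is critical in each $w_i$ by the choice of $w_i^*$, and in $z$ by the claim. It is critical in $\mu$ because all the values $\Phi_{l_i}(x,z^*,w_i^*)$ equal $G(x,z^*)$. The critical value is also $G(x,z^*)$.

The polynomials (3), taken over all tuples $(l_0,\dots,l_p)$, thus form a critical description of the minimum. Both the gate count and the ambient dimension are at most $(p+1)(\sigma+2)$. □

### 4.2 Unbounded Quantifiers

Formulas may define sets which are neither closed nor bounded. Two outer parameters suffice to deal with this.

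**4.4 Definition**
*A set $S$ has a* **description of size $\sigma$** *if*
$$S=\{x\mid\exists R\in\mathbb R\ \forall T\in\mathbb R\ \ G(x,R,T)\le0\},$$
*where $G$ has a critical description of size $\sigma$.*

**4.5 Lemma**
*A set defined by a formula of size $s$ with $k$ blocks has a description of size $(Cs)^{k+1}$, for an absolute constant $C$.*

*Proof.* We treat quantifier-free sets, projections and complements in turn.

*Quantifier-free sets.* Write $\psi$ as a disjunction of conjunctions of conditions $p\le0$ and $p<0$. Replace each $p<0$ by $R^2p+1\le0$, which implies it, and which holds for all large $|R|$ when $p<0$. Let $G$ be the minimum, over the conjunctions, of the largest left-hand side. It is continuous, and at each point it equals one of finitely many polynomials with at most $s+2$ gates. This gives a description of size $s+2$, with $W$ a point.

*Projections.* Let $G(x,z,R,T)$, with $z\in\mathbb R^p$, give a description of size $\sigma$. Put
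$$H(x,R',T')=\min_{\|(z,R)\|\le1}\ \max_{|T|\le1}\ G(x,R'z,R'R,T'T).$$
For fixed $x$ and $R'$, the sets
$$\{(z,R)\mid\|(z,R)\|\le|R'|,\ G(x,z,R,T)\le0\text{ whenever }|T|\le|T'|\}$$
are compact and decrease as $|T'|$ grows. They are all nonempty if and only if they have a common point. Hence $H$ describes the projection. By lemma 4.3 its size is at most $(p+2)(2\sigma+2p+10)$.

*Complements.* Let $G$ describe $S$. For $\lambda>0$ put
$$F(x,R,\lambda)=\lambda\max_{|T|\le1}G(x,R,\lambda T).$$
If $F\ge1$ at some $\lambda$, the same holds at all larger $\lambda$. If $x\notin S$, then for every $R$ some $T$ has $G>0$, and so
$$\lambda^*(x,R)=\inf\{\lambda>0\mid F(x,R,\lambda)\ge1\}$$
is finite. It is locally bounded in $R$, because $F>1$ for large $\lambda$ and $F$ is continuous.

Let $K$ bound the degrees in a quantifier-free definition of the graph of $\lambda^*$. Fix $x\notin S$. The graph of $\lambda^*(x,\cdot)$ has empty interior, so each of its points is a zero of a defining polynomial which does not vanish identically for this $x$. Cauchy's root bound gives $\lambda^*(x,R)=O(|R|^K)$ as $|R|\to\infty$. The constant may depend on $x$, but $K$ does not. Consequently
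$$x\notin S\iff\exists c\ \forall R\quad 1-F\big(x,R,(1+c^2)(1+R^2)^K\big)\le0.$$
The implication from right to left holds because $F\ge1$ provides a $T$ with $G>0$. Since $(1+R^2)^K$ is a single univariate gate, this is a description of size at most $2\sigma+16$.

A universal block amounts to a projection and two complements. For $\sigma\ge s\ge p$, each block therefore multiplies the size by $O(s)$. □

### 4.3 Boundaries of Feasible Regions

We can now bound the complexity of any constraint which bounds a region defined by a formula.

**4.6 Theorem**
*Let $S\subseteq\mathbb R^{n+1}$ be defined by a formula of size $s$ with $k$ blocks. Let $f$ be an irreducible real polynomial of degree $d$ which vanishes on an $n$-dimensional semialgebraic subset of the boundary $\partial S$. Then*
$$\underline L(f)\le d^6(Cs)^{k+1},$$
*for an absolute constant $C$.*

*Proof.* After a linear change of coordinates and a scaling, $f(x,y)$ is monic of degree $d$ in the last variable $y$. Take a cell decomposition adapted to $S$ and to $\partial S\cap\{f=0\}$. It yields a ball $B\subset\mathbb R^n$, constants $a<b$ and a continuous function $g:B\to(a,b)$ such that:

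- the graph of $g$ lies in $\partial S\cap\{f=0\}$;
- within $B\times[a,b]$, membership of $S$ is constant on each of the three parts below, on and above the graph.

Shrink $B$ so that the discriminant of $f$ in $y$ does not vanish on it. Then $g$ is analytic.

The three memberships are not all equal, since the graph lies in $\partial S$. Let $S'$ be whichever of $S$ and its complement misses the lower part. Then
$$g(x)=\inf\{y\in[a,b]\mid(x,y)\in S'\}\qquad\forall x\in B.$$
By lemma 4.5, $S'$ has a description $G$ of size $\sigma=(O(s))^{k+1}$. For constants $R',T'>1$ put
$$H_{R',T'}(x)=\min_{y\in[a,b]}\ \min_{|R|\le R'}\Big(y+T'\max\big(0,\max_{|T|\le T'}G(x,y,R,T)\big)\Big).$$
By three applications of lemma 4.3, followed by lemma 4.2, this function is $t$-simple with $t=O(\sigma d^3)$, independently of $R'$ and $T'$.

As $T'\to\infty$, compactness shows that $H_{R',T'}(x)$ tends to
$$\min\{y\in[a,b]\mid\exists R\in[-R',R']\ \forall T\ \ G(x,y,R,T)\le0\}.$$
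As $R'\to\infty$, this tends to $g(x)$ on $B$. By lemma 3.3, $g$ is $t$-simple.

It remains to recover $f$ from this one root. First, $f$ is irreducible over $\mathbb C$. Otherwise it would be a multiple of $h\bar h$ with $h,\bar h$ coprime, and its real zeros would have codimension at least two.

Let $Z$ be the set of complex zeros of $f$ at which $\partial_yf\ne0$. The Taylor coefficients of the local root through a point of $Z$ are regular functions on $Z$. Hence the condition that its Taylor polynomial of degree $d$ has $\underline L\le t$ is Zariski closed in $Z$. This condition holds on the graph of $g$, which is Zariski dense in $Z$, so it holds everywhere on $Z$.

Choose $x_0\in B$, and let $g_1(X),\dots,g_d(X)$ be the Taylor polynomials of the $d$ local roots at $x_0$. The polynomial
$$F(X,y)=\prod_{i=1}^d(y-g_i(X))$$
has $\underline L(F)\le d(t+1)$ and degree at most $d^2$ in $X$. Its terms of degree at most $d$ in $X$ sum to $f(x_0+X,y)$. By interpolation, this sum is a linear combination of $d^2+1$ polynomials $F(\lambda X,y)$. Thus $\underline L(f)=O(d^3t)=O(\sigma d^6)$. □

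## 5 Construction of a Bilinear Program

For the converse, we are given only that $f$ is a limit of polynomials with short computations, whose coefficients may diverge. We make these coefficients into decision variables, and penalize their disagreement with finitely many values of $f$.

Fix $n,s\ge1$. A complex computation with $s$ multiplication gates is specified by $2s+1$ affine forms, and hence by a vector $\theta\in\mathbb R^\kappa$ with $\kappa\le2(2s+1)(n+s+1)$. Let $p_\theta$ be the real part of its output. This polynomial has degree at most $2^s$. Every real $f$ with $\underline L(f)\le s$ is a limit of polynomials $p_\theta$.

Put $m=2\kappa+1$ and $\omega(x)=(1+\|x\|^2)^{2^s}$. Call $M\ge0$ *admissible* for the points $h=(h_1,\dots,h_m)\in(\mathbb R^n)^m$ if
$$q(x)^2\le M^2\omega(x)^2\sum_{j=1}^mq(h_j)^2\tag{4}$$
for all $x$ and all differences $q=p_\theta-p_{\theta'}$.

**5.1 Lemma**
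*There are polynomials $\nu_1,\nu_2$ in $n+s$ with the following property. If $h$ is uniformly distributed on $\{1,\dots,2^{\nu_1}\}^{nm}$, then $M=2^{2^{\nu_2}}$ is admissible with probability at least $1-2^{-n}$.*

*Proof.* Let $\Sigma$ be the closure of the set of nonzero differences $q$, each scaled to have unit coefficient norm. It is compact and semialgebraic, has dimension at most $2\kappa$, and does not contain $0$. The set
$$\{(q,h)\mid q\in\Sigma,\ \forall j\le m\ (q(h_j)=0)\}$$
has dimension at most $2\kappa+m(n-1)<nm$. Its projection to the $h$ coordinates therefore has empty interior.

For $h$ outside this projection, $\sum_jq(h_j)^2$ has a positive minimum on $\Sigma$. Also, $|q(x)|/\omega(x)$ is bounded on $\Sigma\times\mathbb R^n$. Hence some $M$ is admissible for $h$.

The set of $h$ with no admissible $M$ is defined with two quantifier blocks and polynomially many variables. The degrees and coefficient lengths in (4) are $2^{(n+s)^{O(1)}}$, so fact 3 applies. Having empty interior, this set is contained in the zero set of the product of the nonzero polynomials in its quantifier-free definition. That product has degree $2^{(n+s)^{O(1)}}$. The Schwartz–Zippel lemma now gives $\nu_1$.

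Finally, fix a grid point $h$ which has an admissible $M$, and apply fact 3 with $M$ as the only free variable. The admissible values form a half-line. Its endpoint is zero or a root of a nonzero integer polynomial with coefficient lengths $2^{(n+s)^{O(1)}}$. Cauchy's bound gives $\nu_2$. □

**5.2 Theorem**
*Every real polynomial $f$ in $n$ variables with $\underline L(f)\le s$ is modelled on $\mathbb R^n$ by a bilinear program of size $O(s^2(n+s)^2)$, whose infimum need not be attained.*

*Moreover, given $n$ and $s$, a randomized algorithm writes a bilinear program in time polynomial in $n+s$, apart from $m$ evaluations of $f$ at integer points. With probability at least $1-2^{-n}$, this program models $f$ on $\mathbb R^n$.*

*Proof.* Let $M$ be admissible for $h$, and consider
$$
\left.\begin{array}{rl}
\inf_{\theta,\eta} & p_\theta(x)+M\omega(x)\sum_{j=1}^m\eta_j\\[2pt]
& -\eta_j\le p_\theta(h_j)-f(h_j)\le\eta_j\qquad\forall j\le m.
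\end{array}\right\}\tag{5}
$$
Letting $p_{\theta'}\to f$ in (4) gives
$$|p_\theta(x)-f(x)|\le M\omega(x)\sum_j|p_\theta(h_j)-f(h_j)|.$$
Thus every feasible point has objective value at least $f(x)$. Along a sequence $p_\theta\to f$, with each $\eta_j$ as small as possible, the objective value tends to $f(x)$. The infimum is therefore $f(x)$.

Each of the $m+1$ evaluations of $p_\theta$ takes $O(\kappa)$ real variables, bilinear terms and linear equations. The weight $\omega(x)$ takes $O(n+s)$ more. So (5) is a bilinear program of size $O(\kappa^2)$.

For the algorithm, draw $h$ as in lemma 5.1. Instead of writing $M$ as a coefficient, define it inside the program by $\nu_2$ successive squarings of $2$. □

Notice that $f$ enters (5) only through right-hand sides of linear constraints. No computation of $f$, exact or approximate, has to be found.

## 6 Equivalence of the Formulations

**6.1 Theorem**
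*Let $(f_n)$ be a family of real polynomials whose number of variables and degree are polynomially bounded in $n$. With real coefficients unrestricted and optimal values understood as infima, the following are equivalent.*

*(a) The family belongs to $\overline{\mathrm{VP}}$.*

*(b) Each $f_n$ is modelled on the whole space by a bilinear program of polynomial size.*

*(c) Each $f_n$ is modelled on some nonempty open set by a program (1) with polynomially many nonlinear terms, with no bound on the number of variables or on the description of $P$.*

*(d) The graph of each $f_n$ over some nonempty open set is defined by a formula of polynomial size, with a number of blocks bounded independently of $n$.*

*Proof.* Theorem 5.2 gives (a)⇒(b). The implication (b)⇒(c) is immediate, and theorem 3.4 gives (c)⇒(a).

For (b)⇒(d), the equation $y=v(x)$ says that every feasible $w$ has $c^Tw\ge y$, and that for every $\varepsilon>0$ some feasible $w'$ has $c^Tw'<y+\varepsilon$. This is a formula with two blocks.

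For (d)⇒(a), a graph is contained in its own boundary. Apply theorem 4.6 to the irreducible polynomial $y-f_n(x)$. □

The permanent is complete for Valiant's class VNP under projections [Val79]. The border form of his conjecture, which is unproved, states that $\mathrm{VNP}\not\subseteq\overline{\mathrm{VP}}$ [Bür04, BLMW11]. Let $\mathrm{PH}_{\mathbb R}$ and $\mathrm{PAR}_{\mathbb R}$ denote the polynomial hierarchy and parallel polynomial time for real machines [BCSS98].

**6.2 Corollary**
*The permanent has formulations as in (b), (c) or (d) if and only if $\mathrm{VNP}\subseteq\overline{\mathrm{VP}}$. If $\mathrm{VNP}\not\subseteq\overline{\mathrm{VP}}$, then the graph of the permanent is not in $\mathrm{PH}_{\mathbb R}$, and $\mathrm{PH}_{\mathbb R}\ne\mathrm{PAR}_{\mathbb R}$.*

*Proof.* The first statement follows from theorem 6.1 and completeness.

A problem in $\mathrm{PH}_{\mathbb R}$ is given by a fixed number of quantifier blocks followed by a polynomial-time real computation. For each input length this computation has finitely many paths. Each test on a path concerns a rational function whose numerator and denominator take polynomially many multiplications. Hence membership of the graph in $\mathrm{PH}_{\mathbb R}$ implies (d).

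On the other hand, the graph is in $\mathrm{PAR}_{\mathbb R}$, since the $n!$ monomials can be summed in polynomial depth. □

## 7 Comparison with Reduction Constraints

Reduction constraints [Lib02, SDL12] exploit the linear equations of a problem, and section 7 of [Lib02] asks what can be gained from its inequalities. Our results limit what any method can gain from either.

**7.1 Corollary**
*Let $X\subseteq\mathbb R^n$ be a nonempty polyhedron and let $f$ have degree at most $d$. Let $s$ be the border complexity of the restriction of $f$ to the affine hull of $X$. The least number $r$ of nonlinear terms in a program (1) which models $f$ on $X$ satisfies*
$$\frac{s}{2d^3}\le r\le O\big(s^2(n+s)^2\big).$$

*Proof.* If $s=0$, the restriction is affine and $r=0$. Otherwise parametrize the affine hull, which needs only linear constraints. In the new coordinates $X$ has nonempty interior, so theorems 3.4 and 5.2 apply. □

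Up to a polynomial in $n$, $d$ and $r$, then, the least number of nonlinear terms depends on $X$ only through its affine hull.

## 8 Application to Mixed-Integer Programming

Theorem 3.4 already allows any number of bounded integer variables. When the infimum is attained, as it is for exact reformulations of $y=f(x)$, the bounds can be dropped.

**8.1 Corollary**
*Add to (1) integrality requirements on any of the variables $w$, bounded or not. Suppose that on a nonempty open set the infimum is attained and equals a polynomial $f$ of degree at most $d$. Then $\underline L(f)\le2rd^3$.*

*Proof.* Fixing the integer variables gives countably many programs (1), with values $v_j$. The definable sets $\{x\mid v_j(x)=f(x)\}$ cover the open set. By Baire's theorem and fact 1, one of them has nonempty interior. Apply theorem 3.4 to that program. □

These statements concern polynomials on open sets. They do not restrict formulations which need only be correct at 0-1 points.

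## 9 Examples

**Example 1.** Choose each cell $e$ of an $n\times n$ array independently with probability $\pi_e$. Let $\rho_n(\pi)$ be the probability that no two chosen cells share a row or a column. This is a polynomial of degree at most $n^2$, of the kind that occurs in chance constraints.

For positive $x$ and $\tau$, put $\pi_e=\tau x_e/(1+\tau x_e)$. Then
$$\rho_n(\pi)\prod_e(1+\tau x_e)=\sum_{\text{matchings }\mu}\tau^{|\mu|}\prod_{e\in\mu}x_e.$$
Dividing by $\tau^n$ and letting $\tau\to\infty$ gives $\operatorname{per}(x)$.

If $(\rho_n)$ satisfies the conditions of theorem 6.1, then by (b) its whole graph has a formula as in (d). The substitution and the limit add a bounded number of blocks, so the permanent also satisfies (d). Thus $\rho_n$ has none of these compact formulations unless $\mathrm{VNP}\subseteq\overline{\mathrm{VP}}$.

**Example 2.** The bound on the number of blocks matters. Ryser's formula reads
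$$\operatorname{per}(x)=\sum_{b\in\{0,1\}^n}g(x,b),\qquad g(x,b)=\prod_l(2b_l-1)\prod_i\sum_lx_{il}b_l.$$
Split $b$ into groups $b^1,\dots,b^j$ of at most $\lceil n/j\rceil$ entries. Introduce a variable $y^i_\beta$ for each 0-1 value $\beta$ of group $i$. Under the prefix $\exists y^1\forall b^1\cdots\exists y^j\forall b^j$, impose $y=\sum_\beta y^1_\beta$ and, for all $\beta$,
$$b^i=\beta\Rightarrow y^i_\beta=\sum_\gamma y^{i+1}_\gamma\quad(i<j),\qquad\qquad b^j=\beta\Rightarrow y^j_\beta=g(x,b).$$

The true partial sums satisfy these conditions. Conversely, backward induction over the 0-1 choices forces $y=\operatorname{per}(x)$. The formula has $2j$ blocks and size $n^{O(1)}2^{n/j}$.

Taking $j=n$ gives polynomial size. Hence the restriction on blocks in (d) cannot be removed unless $\mathrm{VNP}\subseteq\overline{\mathrm{VP}}$. If the permanent has border complexity $2^{\Omega(n)}$, the same formulas show that the exponent in theorem 4.6 must grow linearly with $k$.

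## 10 Conclusion

Among families of polynomially bounded degree, the infima of compact bilinear programs are exactly the real families in $\overline{\mathrm{VP}}$. Additional linear constraints, bounded integer variables and exponential terms do not enlarge this class, and neither does a fixed number of levels of polynomial optimization. One randomized procedure, given a bound on the border complexity and the values of the polynomial, produces a compact model. Because of its large penalty and unbounded variables, this model is not intended for numerical use.

### 10.1 Future Work

1. The infimum in (5) need not be attained. The families with compact *attained* models lie between the real families of VP and those of $\overline{\mathrm{VP}}$. We do not know whether either inclusion is strict.
2. Lemma 4.5 uses polynomial growth, so theorem 4.6 does not cover formulas containing exponentials.
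3. The two bounds in corollary 7.1 are polynomially far apart, and the best exponents remain to be found.
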